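\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\algnewcommand\INPUT{\item[\textbf{Input:}]}
\algnewcommand\Offline{\item[\textbf{Offline-Phase:}]}
\algnewcommand\Online{\item[\textbf{Online-Phase:}]}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\T}{^{\top}}
\newcommand{\jb}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}

\begin{document}
\title{A Two-Thirds Law for Causal Control of Radial Storage Networks\\
with Independent Gaussian Imbalances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

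\begin{abstract}
Storage averages energy imbalances over time, and lines average them over space.
We ask how much imbalance must remain when both are limited and the controller
does not know the future. The buses have independent zero-mean Gaussian
imbalances of variance $\sigma^2$ and storages of size $S\ge\sigma$ with no
conversion loss or ramp limit. The lines have capacity $F\ge\sigma$. Put
$x=FS/\sigma^2$. Lyapunov optimization bounds the sub-optimality per bus by a
multiple of $1/S$. On a long path, linear-quadratic control leaves a residual
imbalance of about $\sigma\exp(-x^{1/2})$ per bus, and this rate was conjectured
to be optimal.

We prove that the optimal exponent is $2/3$. On every radial network with $n$
buses, an explicit causal algorithm leaves a residual imbalance per bus of order
at most $\sigma^2/(nS)+\sigma\exp(-c\,x^{2/3}/\log^{1/3}(2+x))$. On a path
without self-discharge, every controller leaves at least order
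$\sigma^2/(nS)+\sigma\exp(-Kx^{2/3})$, even with perfect foresight. The algorithm
splits the imbalances into packets of all spatial sizes. It moves each packet
along the network at a velocity determined by the local storage level and line
flow together. The analysis is a Lyapunov drift argument that runs over spatial
scales instead of time. The upper bound extends to ramp limits, with an explicit
extra term, and to independent bounded zero-mean imbalances of unknown
distribution.
\end{abstract}

\section{Introduction}
Wind and solar generation create a random surplus or deficit at each bus of a
grid. An operator can hold a surplus in storage until a deficit arrives, or send
it over a line to a deficit elsewhere. Whatever is not canceled in one of these
ways must be curtailed or covered by reserves. The basic planning question is how
fast this remainder decreases as storage and line capacity are added. The basic
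control question is how to attain that rate in real time.

Two lines of work address these questions. The first designs online algorithms
for general networks. Qin, Chow, Yang and Rajagopal \cite{QCYR} apply Lyapunov
optimization \cite{Neely,UUNS} to networks of generalized storages. Without
self-discharge and for a fixed ramp limit, their sub-optimality bound is of order
$1/S$ per bus, where $S$ is the storage size. The bound does not involve the
lines, and they ask whether topology and line capacities can be used to improve
the guarantee or the algorithm. Recent gradient methods for multistage stochastic
programs \cite{ZJ,CCG} approach the optimal cost within $\varepsilon$ per period.
They use work exponential in $1/\varepsilon$ and do not identify that cost.

The second line of work looks for scaling laws under independent imbalances. Su
and El Gamal \cite{SEG} treat a single storage. Kanoria, Montanari, Tse and Zhang
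\cite{KMTZ} treat grids with line capacity $F$ and imbalance variance $\sigma^2$.
They show that on a path with no mean surplus, either resource alone reduces the
cost only like $1/S$ or $1/F$. With both, their linear-quadratic controller
attains $\sigma\exp(-\sqrt{x})$, up to logarithmic factors in the exponent, where
\begin{equation}\label{eq:x}
x=FS/\sigma^2 .
\end{equation}
They derive a matching lower bound from a conjecture in probability. We know of
no later improvement for causal control.

This paper determines the exponent. First, we give a causal algorithm whose cost
on every large radial network is at most $\sigma\exp(-x^{2/3-o(1)})$, when the
imbalances are independent and Gaussian, conversion is lossless and ramps are
unlimited. The conditional lower bound of \cite{KMTZ} for the path is therefore
false. Second, we show that on a path without self-discharge no controller has a
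better exponent, even if it knows the whole future. Third, we check that
stationary linear designs are confined to the exponent $1/2$. In terms of sizing,
a residual imbalance $\varepsilon\sigma$ on a long path needs $x$ of order
$\log^{3/2}(1/\varepsilon)$, up to a factor $\sqrt{\log\log(1/\varepsilon)}$,
where linear designs need order $\log^2(1/\varepsilon)$.

The exponent has an offline precedent. With the future known, balancing a path is
a flow problem on a planar space--time grid. It is closely related to minimax
grid matching, where Leighton and Shor \cite{LS,Shor} found the rate
$\log^{3/4}$, and to the correlation length of the planar random field Ising
model, determined by Ding and Wirth \cite{DW}. Our lower bound adapts the
triangle construction of \cite{Shor,DW}. The upper bounds in those works control
all space--time cuts at once and do not yield a causal policy. The main
contribution here is the causal construction. From \cite{KMTZ} we borrow the
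device of running an unconstrained virtual system and clipping it.

Section~\ref{sec:model} states the model. Section~\ref{sec:alg} presents the
algorithm and the guarantees. Section~\ref{sec:ring} analyzes a ring, to which
radial networks reduce, and Section~\ref{sec:concl} concludes. The remaining
proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}
\subsection{Generalized Storage Model}
We use the generalized storage of \cite{QCYR}, with symmetric limits and lossless
conversion. At bus $v$, the level $s_v(t)$ and the operation $u_v(t)$ satisfy
\begin{equation}\label{eq:storage}
s_v(t+1)=\lambda_v s_v(t)+u_v(t),\qquad s_v(1)=0,\qquad
|s_v(t)|\le S,\qquad |u_v(t)|\le U .
\end{equation}
Here $\lambda_v\in(0,1]$ and $U\in(0,\infty]$. For $\lambda_v=1$ this is a battery
of capacity $2S$, with its level measured from half charge. For $\lambda_v<1$ the
level decays toward the middle of its range, as in the battery model of
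thermostatically controlled loads.

\subsection{Network Model}
The network is a graph $G=(V,E)$ with $n$ buses, and the line flows satisfy
$|f_e(t)|\le F$. Bus $v$ has energy imbalance $\delta_v(t)$ and net inflow
$\sum_{e\sim v}f_e(t)$. Its residual imbalance and the cost per bus are
\begin{equation}\label{eq:cost}
\rho_v(t)=\delta_v(t)-u_v(t)+\sum_{e\sim v}f_e(t),\qquad
J=\limsup_{T\to\infty}\frac1{nT}\,\E\sum_{t=1}^T\sum_{v\in V}|\rho_v(t)| .
\end{equation}
A policy is \emph{causal} if its decisions in period $t$ depend only on the
imbalances up to period $t$ and on private randomness. A \emph{clairvoyant} policy
may use all the imbalances.

\begin{assumption}\label{as:main}
The graph $G$ is a tree. The imbalances are independent over buses and periods,
with law $N(0,\sigma^2)$. The capacities satisfy $S,F\ge\sigma$.
\end{assumption}
On a tree, the DC power flow model places no further constraint on the flows.
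Throughout, $c$ and $K$ denote positive universal constants whose values may
change from line to line.

\section{Online Algorithm and Performance Guarantees}\label{sec:alg}
Algorithm~\ref{alg} is a summary, with the formulas given in
Section~\ref{sec:ring}. It is used when $x$ exceeds a universal constant $x_0$.
For smaller $x$ the controller stays idle.

\begin{algorithm}[htbp]
\caption{Balancing by Traveling Packets}\label{alg}
\begin{algorithmic}
\INPUT The tree $G$ and the parameters $S,F,U,\sigma$.
\Offline Cut a depth-first ordering of the buses into groups, and connect each
group as a virtual ring (Appendix~\ref{app:network}).
\Online
\For{each period $t$ and each ring}
\State Observe the imbalances and compute their coefficients \eqref{eq:coef}.
\For{each scale, from coarsest to finest}
\State Launch a packet at each site, with the velocity and lifetime \eqref{eq:param}.
\State Add up the levels and flows \eqref{eq:packet} of all packets of this scale.
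\EndFor
\State Clip the totals as in \eqref{eq:clip1}--\eqref{eq:clip2} and apply them.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance]\label{thm:upper}
Under Assumption~\ref{as:main}, Algorithm~\ref{alg} is causal, satisfies all
constraints on every sample path, and uses $O(n^3x^2)$ real operations per period.
Its cost satisfies
\begin{equation}\label{eq:upper}
J\le K\sigma\left[\frac{\sigma}{nS}
+\exp\Big(-\frac{c\,x^{2/3}}{\log^{1/3}(2+x)}\Big)
+\exp\Big(-\frac{c\,U^2}{\sigma^2}\Big)\right].
\end{equation}
\end{theorem}
The first term would be present even with unlimited lines. The last term is
dominated by the second once $U\ge\sigma x^{1/3}$.

\begin{theorem}[Limit of any policy]\label{thm:lower}
Under Assumption~\ref{as:main}, let $G$ be a path and let $\lambda_v=1$ for all
$v$. Then every policy, causal or clairvoyant, has
\[
J\ge c\,\sigma\left[\frac{\sigma}{nS}+\exp\big(-Kx^{2/3}\big)\right].
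\]
\end{theorem}

\begin{corollary}[Two-thirds law]\label{cor:law}
Let Assumption~\ref{as:main} hold, with $\lambda_v=1$ and $U=\infty$.
\begin{enumerate}
\item Let $J^\star_n$ be the largest optimal causal cost over all trees with $n$
buses. Then $\limsup_{n\to\infty}J^\star_n=\sigma\exp(-x^{2/3+o(1)})$ as
$x\to\infty$.
\item On any path, Algorithm~\ref{alg} with storage size $KS\sqrt{\log(2+x)}$
costs at most $K$ times as much as any clairvoyant policy with storage size $S$
and the same lines.
\end{enumerate}
\end{corollary}

The next statement concerns designs of the type used in \cite{KMTZ}. A
\emph{stationary linear design} on the infinite path consists of processes
$s,f,\rho$ that are square-summable space--time convolutions of $\delta$ and
satisfy the balance equation in \eqref{eq:cost} with $u_v(t)=s_v(t+1)-s_v(t)$. It
need not be causal. It may exceed the limits $S$ and $F$, and is charged for the
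excess.

\begin{proposition}[Limit of linear designs]\label{prop:linear}
For independent $N(0,\sigma^2)$ imbalances and $S,F\ge\sigma$, every stationary
linear design satisfies
$\E|\rho|+\E(|s|-S)^++\E(|f|-F)^+\ge\sigma\exp(-K\sqrt x)$.
\end{proposition}

The algorithm of \cite{QCYR} needs no statistics of the imbalances. The same can
be arranged here when they are bounded, independent and centered.

\begin{corollary}[Unknown bounded imbalances]\label{cor:bounded}
Let $G$ be a tree and $S,F\ge2\sigma$. Let the $\delta_v(t)$ be independent, with
mean zero and $|\delta_v(t)|\le\sigma$, and otherwise arbitrary. An average of $M$
randomized copies of Algorithm~\ref{alg}, which does not use the laws of the
$\delta_v(t)$, is causal and feasible and satisfies \eqref{eq:upper} with an
additional term $2\sigma/\sqrt M$.
\end{corollary}

\begin{remark}[Meshed networks]
The upper bounds apply to a meshed network if its flows can be confined to a
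spanning tree, for instance by opening switches. We do not prove them when
Kirchhoff's voltage law must hold around closed loops.
\end{remark}

\section{Analysis for a Ring}\label{sec:ring}
From now on $\sigma=1$, and in this section $x\ge x_0$. The ring has $L$ sites,
and a function on it is identified with an $L$-periodic function on $\ZZ$. The
flow from site $i$ to site $i+1$ is chosen freely. We write $\bar\delta(t)$ for
the average imbalance on the ring.

Here is the idea. Each spatial scale adds a Gaussian vector to the pair (level,
flow) at a site. In suitable units, the covariance of this vector can be any
matrix with determinant of order one. A linear design fixes these matrices in
advance. After $d$ scales the pair then has size of order $d$ with probability
$e^{-d}$. We choose each covariance after seeing the sum $Z$ of the coarser
scales. We make it narrow along $Z$, with deviation $|Z|^{-1/3}$, and wide across
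$Z$, with deviation $|Z|^{1/3}$. Both components then change $|Z|^{4/3}$ by order
one, so the size after $d$ scales is of order $d^{3/4}$. A tilted covariance
requires the flow to be nearly proportional to the level. This is what happens
when stored energy travels along the ring, and it needs no foresight.

\subsection{Packets}
Let $d=\lfloor\log_2L\rfloor$. For a scale $j\in\{0,\dots,d\}$ write
$\ell=\ell_j=2^j$, and let
$\phi_j=\ell^{-2}\mathbf 1_{[0,\ell)}*\mathbf 1_{[0,\ell)}$ on $\ZZ$. For $j<d$ put
\[
\psi_j(i)=\tfrac{\sqrt2+1}{4}\,\phi_j(i)-\tfrac12\,\phi_j(i-\ell)
-\tfrac{\sqrt2-1}{4}\,\phi_j(i-2\ell).
\]
Put $\psi_d(i)=\sum_{k\in\ZZ}\phi_d(i+kL)-1/L$ for $0\le i<L$, and $\psi_d(i)=0$
otherwise. This is a discrete version of the spline tight frames of Ron and Shen
\cite{RS}. For coefficients $\gamma_{j,y}$ that are $L$-periodic in $y$, define
$(B\gamma)(i)=\sum_{j=0}^d\sum_{y\in\ZZ}\gamma_{j,y}\psi_j(i-y)$. Thus $B$ maps
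$\R^{(d+1)L}$ to $\R^L$. In period $t$ the controller draws a fresh standard
Gaussian vector $\zeta(t)$ and computes
\begin{equation}\label{eq:coef}
\gamma(t)=B\T\delta(t)+(I-B\T B)\zeta(t).
\end{equation}

\begin{lemma}[Decomposition]\label{lem:frame}
We have $B\gamma(t)=\delta(t)-\bar\delta(t)\mathbf 1$. The coefficients
$\gamma_{j,y}(t)$, $0\le y<L$, are independent standard Gaussians.
\end{lemma}
\begin{proof}
The squared Fourier transforms of the $\psi_j$ telescope. See
Appendix~\ref{app:ring}.
\end{proof}

Let $\Psi_j:\R\to\R$ be the piecewise linear interpolation of
$i\mapsto\sum_{i'\le i}\psi_j(i')$. Each triple $(j,y,t)$ launches a \emph{packet}
with a velocity $w\in\R$ and an integer lifetime $\tau\ge1$. Set
\[
h_r(i)=e_r\,\Psi_j(i-y-wr),\qquad e_r=\big((1-r/\tau)^+\big)^2,\qquad r=0,1,2,\dots
\]
In period $t+r-1$, for $r\ge1$, the packet has age $r$. Its level at the end of
that period and its flow during that period are
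\begin{equation}\label{eq:packet}
\mathsf s=h_r(i)-h_r(i-1),\qquad \mathsf f=h_{r-1}(i)-h_r(i).
\end{equation}
Both vanish before the launch and at ages $r>\tau$. Let $s_j(i,t)$ and $f_j(i,t)$
be the sums of these quantities in period $t$ over all packets of scale $j$, each
multiplied by its coefficient. They are zero for $t=0$. Put
$\tilde s=\sum_js_j$ and $\tilde f=\sum_jf_j$. Since
$h_0(i)-h_0(i-1)=\psi_j(i-y)$, Lemma~\ref{lem:frame} gives the exact balance
\begin{equation}\label{eq:balance}
\tilde s(i,t)-\tilde s(i,t-1)
=\delta_i(t)-\bar\delta(t)+\tilde f(i-1,t)-\tilde f(i,t),
\end{equation}
whatever velocities and lifetimes are used.

\subsection{Choice of Velocity and Lifetime}
For $Z\in\R^2$ let $\jb Z=(1+|Z|^2)^{1/2}$. The Lyapunov function and its
associated matrix are
\[
\Phi(Z)=\jb Z^{4/3},\qquad Q(Z)=\jb Z^{-2/3}I+\jb Z^{-4/3}ZZ\T .
\]

\begin{lemma}[Drift]\label{lem:drift}
For all $Y,Z\in\R^2$ we have $\Phi(Z+Y)-\Phi(Z)\le1+Y\T Q(Z)Y$. The eigenvalues of
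$Q(Z)$ lie in $[\jb Z^{-2/3},2\jb Z^{2/3}]$, and $\det Q(Z)\le2$. If
$|Z-Z'|\le1$, then $Q(Z)\preceq7Q(Z')$.
\end{lemma}
\begin{proof}
This follows from the concavity of $t^{2/3}$ and direct computation. See
Appendix~\ref{app:ring}.
\end{proof}

Let $\kappa=\sqrt{S/F}$ and $Y_j=(s_j/\kappa,\ \kappa f_j)\in\R^2$. In these units
both limits $S$ and $F$ equal $\sqrt x$. Let $m=\lceil25\log_2x\rceil$. The scales
$j<m$ and $j=d$ are called \emph{static}, and each of them forms a \emph{class} by
itself. The other scales are grouped into classes by their residue modulo $m$.
There are at most $2m+1$ classes. Let $Z_j$ be the sum of the $Y_{j'}$ over the
scales $j'>j$ in the class of $j$.

The packet $(j,y,t)$ evaluates $Q$ at the projection of $Z_j(y,t)$ onto the disc
of radius $\sqrt x$, and sets
\begin{equation}\label{eq:param}
a=\kappa^2Q_{22},\qquad w=-Q_{12}/a,\qquad \tau=\lceil a\ell_j\rceil .
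\end{equation}
This rule is causal, because coarser scales are computed first in each period. At
a static scale $Z_j=0$, so $w=0$. The rule comes from completing a square: for
$Y=(\mathsf s/\kappa,\kappa\mathsf f)$,
\begin{equation}\label{eq:square}
Y\T QY=a\,(\mathsf f-w\,\mathsf s)^2+\frac{\det Q}{a}\,\mathsf s^2 .
\end{equation}

\subsection{Feasibility}
Let $\clip_A$ denote projection onto $[-A,A]$. The applied flow $\hat f$, a common
level $b$ for the average imbalance, and a target level $z$ are
\begin{equation}\label{eq:clip1}
\hat f=\clip_{F/4}\tilde f,\qquad
b(t)=\clip_{S/4}\big(b(t-1)+\bar\delta(t)\big),\qquad
z_i(t)=\clip_{S/4}\tilde s(i,t)+b(t).
\end{equation}
Write $\Delta z_i(t)=z_i(t)-z_i(t-1)$, and likewise for other sequences. The
applied storage operation is
\begin{equation}\label{eq:clip2}
u_i(t)=\Delta\hat z_i(t),\qquad\text{where}\quad
\hat z_i(t)=\clip_{S/2}\big(\hat z_i(t-1)+\clip_U\Delta z_i(t)\big).
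\end{equation}
The sequences $b$, $z$ and $\hat z$ are zero at $t=0$.

\begin{lemma}[Feasibility]\label{lem:feas}
The operations \eqref{eq:clip2} satisfy \eqref{eq:storage} for every
$\lambda_i\in(0,1]$. For every $T$,
\[
\sum_{t\le T}|\Delta z_i(t)-u_i(t)|\le2\sum_{t\le T}(|\Delta z_i(t)|-U)^+ .
\]
\end{lemma}
\begin{proof}
The physical level is $\hat z_i(t)$ minus a weighted average of earlier values of
$\hat z_i$. See Appendix~\ref{app:ring}.
\end{proof}

\subsection{Performance}
Let $\E_j$ denote expectation conditional on the coefficients of all scales
greater than $j$, at all times. These coefficients determine the velocities and
lifetimes of scale $j$. Conditionally on them, $Y_j$ is therefore a centered
Gaussian field.

Fix a point $(i,t)$ and put $D_j=10\,\ell_jx^4$. Call scale $j$ \emph{regular} if
\[
|Z_j(i',t')-Z_j(i,t)|\le1\qquad\text{whenever }|i'-i|\le D_j
\text{ and }\max(1,t-D_j)\le t'\le t .
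\]

\begin{lemma}[Adapted variance]\label{lem:var}
There is a universal $K_0\ge1$ with the following property. If scale $j$ is
regular and $Z=Z_j(i,t)$ satisfies $|Z|\le\sqrt x$, then
$\E_j\big[Y_j(i,t)\T Q(Z)Y_j(i,t)\big]\le K_0$.
\end{lemma}

\begin{lemma}[Uniform bounds]\label{lem:reg}
At every scale and every point,
\[
\E_j|Y_j(i,t)|^2\le Kx^{11},\qquad \E_j|\Delta s_j(i,t)|^2\le K\ell_j^{-1/4}.
\]
If $j$ is not static, $1\le D\le\ell_j$ and $|i-i'|,|t-t'|\le D$, then
$\E_j|Y_j(i,t)-Y_j(i',t')|^2\le Kx^{15}D/\ell_j$.
\end{lemma}
Both lemmas are proved in Appendix~\ref{app:ring} by counting the packets that
reach a point. Define
\begin{equation}\label{eq:Lambda}
\theta=\frac1{4K_0},\qquad \Lambda=\frac{\theta\,(x/16)^{2/3}}{(2m+1)^{1/3}} .
\end{equation}

\begin{theorem}[Overload probability]\label{thm:overload}
If $d\le\Lambda/2$, then at every point $(i,t)$,
\[
\PP\Big(\Big|\sum_jY_j(i,t)\Big|>\sqrt x/4\Big)\le Ke^{-\Lambda/2}.
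\]
\end{theorem}
\begin{proof}
We first show that all scales are regular with high probability. Let $j'>j$ be in
the same class, so that $\ell_{j'}\ge x^{25}\ell_j\ge D_j$. Let $(i',t')$ be a
point in the definition of regularity. By Lemma~\ref{lem:reg}, the conditionally
Gaussian vector $Y_{j'}(i',t')-Y_{j'}(i,t)$ has conditional second moment at most
$Kx^{-6}$. Its norm exceeds $1/x$ with probability at most $4e^{-cx^4}$. Since
$d\le\Lambda/2\le x$, there are at most $Kx^{10}4^{x}$ choices of $(j,j',i',t')$,
and each $Z_j$ has at most $x$ terms. Hence all scales are regular except on an
event of probability at most $e^{-x}$.

Next, fix a class $\mathcal C$ and add up its vectors $Y_j(i,t)$ from coarse to
fine. Stop just before the first scale $j$ that is not regular or has
$|Z_j(i,t)|>\sqrt x$. Call the stopped sum $W_{\mathcal C}$. Whether scale $j$ is
added is determined by the coarser scales of $\mathcal C$. A nonnegative quadratic
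form $X$ in centered Gaussian variables with $\E X\le K_0$ satisfies
$\E e^{\theta X}\le(1-2\theta K_0)^{-1/2}=\sqrt2$. Whenever scale $j$ is added,
Lemmas~\ref{lem:drift} and~\ref{lem:var} thus give
\[
\E_j\exp\big(\theta\Phi(Z_j+Y_j)-\theta\Phi(Z_j)\big)\le e^{1/4}\sqrt2\le2 .
\]
As $\Phi(0)=1$, it follows that
$\E e^{\theta\Phi(W_{\mathcal C})}\le e^{1/4}2^{|\mathcal C|}\le e^{|\mathcal C|}$.
Different classes use disjoint sets of coefficients, so they are independent and
\[
\E\exp\Big(\theta\sum_{\mathcal C}\Phi(W_{\mathcal C})\Big)\le e^{d+1}.
\]
By H\"older's inequality,
$\sum_{\mathcal C}|W_{\mathcal C}|\le(2m+1)^{1/4}
\big(\sum_{\mathcal C}\Phi(W_{\mathcal C})\big)^{3/4}$. Markov's inequality and
\eqref{eq:Lambda} now give
\[
\PP\Big(\sum_{\mathcal C}|W_{\mathcal C}|>\sqrt x/4\Big)
\le e^{d+1-\Lambda}\le e^{1-\Lambda/2}.
\]
Suppose that all scales are regular and
$\sum_{\mathcal C}|W_{\mathcal C}|\le\sqrt x/4$. Then no class was stopped, since a
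stopped class would have $|W_{\mathcal C}|>\sqrt x$. So
$\sum_jY_j=\sum_{\mathcal C}W_{\mathcal C}$, and the claim follows.
\end{proof}

\begin{theorem}[Cost on a ring]\label{thm:ring}
If $d\le\Lambda/2$, then for every site $i$ and horizon $T$,
\[
\frac1T\,\E\sum_{t\le T}|\rho_i(t)|\le\frac2{LS}+Ke^{-\Lambda/8}+Ke^{-cU^2}.
\]
\end{theorem}
\begin{proof}
By \eqref{eq:balance}, all residual imbalance comes from clipping.
Appendix~\ref{app:ring} bounds the three kinds of clipping.
\end{proof}

\section{Conclusions and Future Work}\label{sec:concl}
For independent Gaussian imbalances and ideal storages, the optimal balancing cost
on the worst large radial network is $\sigma\exp(-(FS/\sigma^2)^{2/3+o(1)})$. A
causal algorithm attains this exponent, foresight does not improve it on a path,
and stationary linear designs miss it. The gain comes from treating a storage
level and the adjacent line flow as a single state.

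Several questions remain. (i) The two bounds differ by a factor $\log^{1/3}x$ in
the exponent. We have not removed it. It arises only from splitting the scales
into classes. (ii) The constants are not optimized, and packets travel only at
scales $\ell\ge x^{25}$. The result is an asymptotic law, and a practical
controller would need a much smaller separation of scales. (iii) Loops subject to
Kirchhoff's voltage law, conversion losses and correlated imbalances are not
covered.

\appendix
\section{Proofs of the Ring Results}\label{app:ring}
\noindent{\bf Proof of Lemma~\ref{lem:frame}.}
Let hats denote Fourier transforms on $\ZZ$ at frequency $\omega$, and put
$q=e^{-\mathrm i\ell\omega}$. For $j<d$,
\[
\hat\phi_{j+1}=\hat\phi_j\Big(\frac{1+q}2\Big)^2,\qquad
\hat\psi_j=\hat\phi_j\,\frac{1-q}2\Big(\frac{\sqrt2+1}2+\frac{\sqrt2-1}2\,q\Big).
\]
Hence
$|\hat\psi_j|^2=|\hat\phi_j|^2\sin^2(\ell\omega/2)\,(1+\cos^2(\ell\omega/2))
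=|\hat\phi_j|^2-|\hat\phi_{j+1}|^2$. At the frequencies of the ring, $\hat\psi_d$
equals $\hat\phi_d$, except that it vanishes at frequency zero. Since
$\hat\phi_0=1$, the sum $\sum_j|\hat\psi_j|^2$ is $0$ at frequency zero and $1$ at
the other ring frequencies. So $BB\T$ is the orthogonal projection onto vectors of
sum zero. Then $B\T B$ is also an orthogonal projection and $BB\T B=B$. By
\eqref{eq:coef}, $B\gamma=BB\T\delta$, and $\gamma$ is Gaussian with covariance
$B\T B+(I-B\T B)=I$. Different periods are independent. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:drift}.}
Put $X=\jb Z^{-2/3}Z\T Y$. Concavity of $t^{2/3}$ and $2X\le1+X^2$ give
\[
\Phi(Z+Y)-\Phi(Z)\le\tfrac23\jb Z^{-2/3}\big(2Z\T Y+|Y|^2\big)
\le\tfrac23\big(1+Y\T Q(Z)Y\big).
\]
The eigenvalues of $Q(Z)$ are $\jb Z^{-2/3}$ and
$\jb Z^{-2/3}+\jb Z^{-4/3}|Z|^2\le2\jb Z^{2/3}$. If $|Z-Z'|\le1$, then
$\jb{Z'}\le2\jb Z$ and $(Z\T Y)^2\le2(Z'{}\T Y)^2+2|Y|^2$. Therefore
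$Q(Z)\preceq(2^{2/3}+2^{7/3})Q(Z')\preceq7Q(Z')$. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:feas}.}
Drop the index $i$. Projection is nonexpansive, so $|u(t)|\le U$. Summation by
parts gives
$s(t+1)=\hat z(t)-(1-\lambda)\sum_{t'<t}\lambda^{t-1-t'}\hat z(t')$. Since
$|\hat z|\le S/2$, we get $|s(t+1)|\le S$.

Let $p(t)=(|\Delta z(t)|-U)^+$, and let $p'(t)\ge0$ be the amount removed by the
outer projection in \eqref{eq:clip2}. Then $|\Delta z(t)-u(t)|\le p(t)+p'(t)$.
Because $|z(t)|\le S/2$, that projection moves toward $z(t)$, and
\[
|\hat z(t)-z(t)|\le|\hat z(t-1)-z(t-1)|+p(t)-p'(t).
\]
Summing over $t$ gives $\sum p'\le\sum p$. \qed

\medskip\noindent{\bf Estimates for one packet.}
Fix a scale and drop the index $j$ from $\Psi_j$ and $\ell_j$. Each $\psi_j$ has
sum zero, $\sum_i|\psi_j(i)|\le2$, and support in $[0,4\ell-2]$. Also
$0\le\phi_j\le1/\ell$, and consecutive values of $\phi_j$ differ by at most
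$1/\ell^2$. Hence $\Psi$ is supported in $[-1,4\ell]$, and
\begin{equation}\label{eq:Psi}
|\Psi|\le1,\qquad|\Psi'|\le\frac2\ell,\qquad
|\Psi'(\alpha)-\Psi'(\alpha')|\le\frac{2(|\alpha-\alpha'|+1)}{\ell^2},
\end{equation}
where the last bound is claimed only for $j<d$.

Since $1\le S,F\le x$, we have $\kappa^2\in[1/x,x]$. For $x\ge x_0$, the
eigenvalues of the matrix in \eqref{eq:param} lie in $[x^{-1/2},x^{1/2}]$. Thus
\begin{equation}\label{eq:crude}
x^{-2}\le a\le x^2,\qquad|w|\le x^2,\qquad\ell/x^2\le\tau\le2\ell x^2 .
\end{equation}
A packet that contributes at $(i,t)$ was therefore launched during the last
$2\ell x^2$ periods, at a site within $D_j$ of $i$. There are at most $K\ell^2x^6$
such launch points.

With $\alpha=i-y-wr$, formula \eqref{eq:packet} reads
\begin{equation}\label{eq:sf}
\mathsf s=e_r\int_0^1\Psi'(\alpha-\beta)\,d\beta,\qquad
\mathsf f=(e_{r-1}-e_r)\Psi(\alpha+w)+e_r\,w\int_0^1\Psi'(\alpha+\beta w)\,d\beta .
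\end{equation}
For $r\ge1$, the factor $e_{r-1}-e_r$ lies in $[0,2/\tau]$ and is
$(2/\tau^2)$-Lipschitz in $r$. It follows that
\begin{equation}\label{eq:size}
|\mathsf s|\le\frac2\ell,\qquad|\mathsf f|\le\frac{4x^2}\ell,\qquad
|\mathsf f-w\,\mathsf s|\le\frac2\tau+\frac{2|w|(|w|+2)}{\ell^2}\le\frac3\tau .
\end{equation}
The last step uses $w=0$ at static scales, and $\ell\ge x^{25}$ with
\eqref{eq:crude} at the others. If $\tau=1$ then $\mathsf s=0$, and if $\tau\ge2$
then $a\ell\ge\tau/2$. In all cases $a\ell\le\tau$. By \eqref{eq:square}, the
normalized contribution $Y$ of a packet and its own matrix $Q$ satisfy
\begin{equation}\label{eq:one}
Y\T QY\le\frac{25}{\ell\tau}.
\end{equation}

The packets launched at the sites $y+L\ZZ$ in one period share one coefficient,
velocity and lifetime. A contribution at a given point requires $\alpha$ or
$\alpha+w$ to lie in $[-1,4\ell+1]$. Since $\ell\le L$, at most $14$ of these
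packets contribute there. By the Cauchy--Schwarz inequality, each conditional
second moment below is therefore at most $K$ times the sum of the corresponding
squares over individual packets.

\medskip\noindent{\bf Proof of Lemma~\ref{lem:var}.}
Let $a,w,\tau$ be the parameters \eqref{eq:param} of $Q=Q(Z)$. Consider a packet
that contributes at $(i,t)$, with matrix $Q'$ and parameters $a',w',\tau'$. By
regularity, $Z_j$ at its launch point is within distance $1$ of $Z$. So is its
projection onto the disc, because $Z$ lies in the disc. Lemma~\ref{lem:drift} gives
$Q/7\preceq Q'\preceq7Q$. Hence $a'/a$ and $\tau'/\tau$ lie in $[1/7,7]$. Applying
\eqref{eq:square} to $(\mathsf s,\mathsf f)=(1,w)$ with both matrices gives
\[
a'(w-w')^2\le\frac{7\det Q}{a}\le\frac{14}a,\qquad\text{so}\qquad
|w-w'|\le\frac{10}a .
\]
The age $r$ of the packet is at most $7\tau$. At a static scale $w=w'=0$. At any
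other scale $a\ell\ge1$, so $\tau\le2a\ell$. In both cases $|w-w'|r\le140\ell$.
For each age $r$, the launch site is then within $K\ell$ of $i-wr$ or of
$i-w(r-1)$. So at most $K\ell\tau$ packets contribute. By \eqref{eq:one}, each of
them has $Y\T QY\le7\,Y\T Q'Y\le K/(\ell\tau)$. Summing proves the lemma. \qed

\medskip\noindent{\bf Proof of Lemma~\ref{lem:reg}.}
Passing to or from normalized units changes a size by a factor of at most
$\sqrt x$. By \eqref{eq:size}, each packet has $|Y|^2\le Kx^5/\ell^2$. At most
$K\ell^2x^6$ packets contribute at a point, which proves the first bound.

Now let $j$ be non-static and compare two points as in the lemma. At most
$KD\ell x^4$ contributing packets were launched after the earlier of the two
periods. They add at most $Kx^9D/\ell$ to the sum of squares. Any other packet has
age at least $1$ at both points. Its two ages differ by at most $D$, and its two
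values of $\alpha$ by at most $2Dx^2$. By \eqref{eq:Psi}--\eqref{eq:sf}, its level
changes by at most $KDx^2/\ell^2$, and its flow by at most
\[
K\Big(\frac D{\tau^2}+\frac{Dx^2}{\tau\ell}+\frac{D|w|}{\tau\ell}
+\frac{|w|Dx^2}{\ell^2}\Big)\le\frac{KDx^4}{\ell^2}.
\]
These packets add at most $K\ell^2x^6\cdot x^9D^2/\ell^4\le Kx^{15}D/\ell$. This
proves the last bound.

It remains to bound $\Delta s_j$. At a non-static scale, the case $D=1$ gives
$Kx^{16}/\ell\le K\ell^{-1/4}$, since $\ell\ge x^{25}$. At a static scale, all
packets have velocity zero and a common lifetime $\tau$. At most $K\ell$ new
packets contribute, each at most $2/\ell$. At most $K\ell\tau$ older packets
change, each by at most $4/(\ell\tau)$. The sum of squares is at most $K/\ell$.
\qed

\medskip\noindent{\bf Proof of Theorem~\ref{thm:ring}.}
Put $s^\circ=\tilde s-\clip_{S/4}\tilde s$ and $f^\circ=\tilde f-\hat f$. By
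\eqref{eq:balance}, the residual
$\rho_i=\delta_i-u_i+\hat f(i-1)-\hat f(i)$ equals
\[
\rho_i=(\bar\delta-\Delta b)
+\big(\Delta s^\circ(i)+f^\circ(i)-f^\circ(i-1)\big)+(\Delta z_i-u_i).
\]

For the first term, \eqref{eq:clip1} gives
$(b(t-1)+\bar\delta(t))^2\ge b(t)^2+\frac S2|\bar\delta(t)-\Delta b(t)|$. The
variable $\bar\delta(t)$ is independent of $b(t-1)$, with mean zero and variance
$1/L$. Taking expectations and summing over $t$ bounds the average of this term by
$2/(LS)$.

For the second term, $s^\circ$ and $f^\circ$ vanish at a point unless the event of
Theorem~\ref{thm:overload} occurs there. They are always at most
$\sqrt x\sum_j|Y_j|$ in absolute value. By the Cauchy--Schwarz inequality and
Lemma~\ref{lem:reg}, their expected absolute values are at most
$Kx^7e^{-\Lambda/4}\le Ke^{-\Lambda/8}$.

For the third term, $|\Delta z_i|\le|\Delta\tilde s(i)|+|\bar\delta|$. Condition
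successively, starting with the finest scale. Lemma~\ref{lem:reg} gives, for all
real $\beta$,
\[
\E e^{\beta\Delta\tilde s}\le\exp\Big(K\beta^2\sum_j2^{-j/4}\Big)\le e^{K\beta^2}.
\]
Hence $\E(|\Delta z_i|-U)^+\le Ke^{-cU^2}$, and Lemma~\ref{lem:feas} applies. \qed

\section{Proofs for Radial Networks}\label{app:network}
\noindent{\bf Proof of Theorem~\ref{thm:upper}.}
For $x<x_0$ the idle policy has cost at most $1$, which satisfies
\eqref{eq:upper}. Otherwise put $L_0=2^{\lfloor\Lambda/2\rfloor}$. A depth-first
walk of the tree traverses each line twice. Order the buses by their first visits.
If $n<L_0$, use a single group. If not, cut this order into consecutive groups
with sizes in $[L_0,2L_0)$. In either case every group has $d\le\Lambda/2$.

Link consecutive buses of a group by the part of the walk between their first
visits. Close the ring by following all these parts backward. Send each ring flow
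along its link. This changes the net inflow only at the two ends of the link. Each
step of the walk belongs to at most two links, so each line carries at most four
ring flows. Since $|\hat f|\le F/4$, the line limits hold. The storage limits hold
by Lemma~\ref{lem:feas}.

Theorem~\ref{thm:ring} now gives
\[
J\le\frac2{nS}+\frac2{L_0}+Ke^{-\Lambda/8}+Ke^{-cU^2}.
\]
Since $\Lambda\ge c\,x^{2/3}/\log^{1/3}(2+x)$, this is \eqref{eq:upper}. By
\eqref{eq:crude}, a ring has $O(L^2x^2)$ live packets, and updating one takes
$O(L)$ operations. The total work per period is $O(n^3x^2)$. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:law}.}
The first part follows by letting $n\to\infty$ in Theorems~\ref{thm:upper}
and~\ref{thm:lower}. For the second, let $x'=Ax\sqrt{\log(2+x)}$ with $A\ge1$.
Then $\log(2+x')\le(2+\log A)\log(2+x)$, so
\[
\frac{x'^{2/3}}{\log^{1/3}(2+x')}\ge\frac{A^{2/3}}{(2+\log A)^{1/3}}\,x^{2/3}.
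\]
For a large universal $A$, the bound \eqref{eq:upper} with the larger storage is
at most a constant times the bound of Theorem~\ref{thm:lower}. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor:bounded}.}
For each bus, period and copy, independently draw a sign $\chi\in\{-1,1\}$ with
conditional mean $\delta_v(t)$ and a standard Gaussian $g$. Feed
$\delta'=\sqrt{\pi/2}\,|g|\,\chi$ to that copy. Since $\E\delta_v(t)=0$, the sign
is unbiased. Each copy therefore sees independent $N(0,\pi/2)$ imbalances, and
Theorem~\ref{thm:upper} applies to it. Apply the average of the actions of the
copies, which is feasible by convexity. Its residual is the average of their
residuals plus the average of the differences $\delta_v(t)-\delta'$. Given
$\delta_v(t)$, these differences are independent and centered, with variance at
most $\pi/2$. Their average has expected absolute value at most $2/\sqrt M$. \qed

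\section{Proofs of the Lower Bounds}\label{app:lower}
\noindent{\bf Proof of Theorem~\ref{thm:lower}.}
Sum the balance equations over all buses and $H=\lceil16nS^2\rceil$ consecutive
periods. The flows cancel, and the storages absorb at most $2nS$. The total
imbalance has expected absolute value $\sqrt{2nH/\pi}\ge3nS$. So the expected
total of $|\rho|$ is at least $nS$, and
\begin{equation}\label{eq:copper}
J\ge S/H\ge1/(17nS).
\end{equation}

For the exponential term we grow a space--time region by adding triangles,
following \cite{Shor,DW}. Put
\[
N=\lceil(75\sqrt x)^{4/3}\rceil,\qquad\eta=\frac F{S\sqrt N},\qquad
H_k=4\lceil2/\eta\rceil\,8^{N-k}\quad(1\le k\le N),
\]
and let $H=H_1$ and $n_0=\lceil\eta H\rceil$. Then $\eta H_k\ge8$ and
$n_0\le\exp(Kx^{2/3})$. If $n<n_0$, the theorem follows from \eqref{eq:copper} and
$S\le x$. Otherwise consider a box of $n_0$ consecutive buses and $H$ consecutive
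periods, both numbered from $1$.

We define functions $\beta_0=0,\beta_1,\dots,\beta_N$ on $[0,H]$. At stage $k$,
split $(0,H]$ into half-open intervals $I$ of length $H_k$. Let
$\Theta_I(t)=\eta\,\mathrm{dist}(t,\partial I)$ on $I$, and let $\Theta_I=0$
elsewhere. The \emph{triangle} of $I$ consists of the integer points $(i,t)$ with
$\beta_{k-1}(t)<i\le\beta_{k-1}(t)+\Theta_I(t)$. Its \emph{core} is the subset
where $t$ lies in the middle half of $I$ and
\[
\eta H_k/8<i-\beta_{k-1}(t)\le\eta H_k/4 .
\]
The core has at least $\eta H_k^2/32$ points. Accept $I$ if the sum of the
imbalances over its core is positive, and let $\beta_k$ be $\beta_{k-1}$ plus the
accepted functions $\Theta_I$. All triangles lie in the box, since
$\sum_k\eta H_k/2\le\eta H$.

A triangle never meets a core of an earlier stage. Indeed, if $I$ is accepted at
stage $k$, later triangles lie above its core. If it is rejected, later triangles
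over $I$ stay below
$\beta_{k-1}+\sum_{k'>k}\eta H_{k'}/2\le\beta_{k-1}+\eta H_k/14$. So, given the
imbalances in all earlier cores, those in a triangle of stage $k$ are still
independent standard Gaussians. Its total imbalance, multiplied by the indicator
of acceptance, has conditional mean
$\sqrt{|\text{core}|/(2\pi)}\ge H_k\sqrt\eta/15$. The region
$A=\{(i,t):0<i\le\beta_N(t)\}$ is the disjoint union of the accepted triangles.
Hence
\begin{equation}\label{eq:gain}
\E\sum_{(i,t)\in A}\delta_i(t)\ge\frac{NH\sqrt\eta}{15}
=\frac{HN^{3/4}}{15}\sqrt{\frac FS}\ge5FH .
\end{equation}

We now bound what any policy can remove from $A$. In each period $A$ is an
interval of buses, so the lines remove at most $2FH$ in total. By summation by
parts and $\beta_N(0)=\beta_N(H)=0$, the storages absorb at most $S$ times the
total variation of $t\mapsto\lfloor\beta_N(t)\rfloor$. The derivatives $\Theta_I'$
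are mutually orthogonal in $L^2[0,H]$, so $\int|\beta_N'|\le H\eta\sqrt N$. The
function $\beta_N$ is linear on $2H/H_N$ pieces, and rounding adds at most one to
the variation on each. Since $H_N\ge8/\eta\ge8S/F$, the storages absorb at most
\[
S\big(H\eta\sqrt N+2H/H_N\big)\le\tfrac54FH .
\]
These bounds hold on every sample path. With \eqref{eq:gain}, they show that the
expected total of $|\rho|$ over the box is at least $FH$. Every $H$ periods
contain at least $n/(2n_0)$ disjoint boxes, so $J\ge F/(2n_0)$. Together with
\eqref{eq:copper}, this proves the theorem. \qed

\medskip\noindent{\bf Proof of Proposition~\ref{prop:linear}.}
This is a Fourier computation in the manner of \cite{KMTZ}. Call the left side
$\varepsilon'$, and take any $\varepsilon>\varepsilon'$. We may assume that
$\varepsilon$ is below a small universal constant, since otherwise the claim is
immediate. Put $\Gamma=\log(1/\varepsilon)$. The variables are centered Gaussians,
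and $S\ge1$, so
\[
\varepsilon\ge\PP(|s|\ge2S)\ge c\exp(-4S^2/\E s^2).
\]
Hence $\E s^2/S^2\le K/\Gamma$. In the same way $\E f^2/F^2\le K/\Gamma$. Also
$\E\rho^2\le2\varepsilon^2$.

Let $\hat s,\hat f,\hat\rho$ now denote the transfer functions at time frequency
$\omega$ and space frequency $\xi$. The balance equation gives
$1\le|\omega||\hat s|+|\xi||\hat f|+|\hat\rho|$ almost everywhere on
$[-\pi,\pi]^2$. By the Cauchy--Schwarz inequality,
\[
\frac{|\hat s|^2}{S^2}+\frac{|\hat f|^2}{F^2}+\frac{|\hat\rho|^2}{\varepsilon}
\ge\frac1{S^2\omega^2+F^2\xi^2+\varepsilon}.
\]
Average over $[-\pi,\pi]^2$. By Parseval's identity, the left side gives at most
$K/\Gamma+2\varepsilon\le K/\Gamma$. On the right side, the ellipse
$S^2\omega^2+F^2\xi^2\le1$ alone gives
$\log(1+1/\varepsilon)/(4\pi x)\ge\Gamma/(4\pi x)$. Thus $\Gamma\le K\sqrt x$, and
we let $\varepsilon$ decrease to $\varepsilon'$. \qed

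\end{document}
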